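\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}_{\mathbb{G}}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of a corrected maximum principle for
forward-backward mean-field delayed systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, in corrected form, of the infinite horizon necessary
maximum principle of Agram and R{\o}se for forward-backward mean-field delay
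equations with jumps and partial information. It rests on one exact formula for
the increment of the performance functional. We assume bounded derivatives,
square integrable state and adjoint processes and a stability property, all
implied by the original hypotheses, and we add a condition on the tail of the
running payoff. This condition is necessary for the gradient formula in the
theorem, and an example shows that the theorem is false without it. For concave
problems the same computation gives sufficient maximum principles.
\end{abstract}

\noindent\textsf{Keywords: Stochastic maximum principle; Mean-field; Delay;
Infinite horizon; Partial information; Increment formula.}

\smallskip
\noindent\textsf{2020 Mathematics Subject Classification: 93E20; 60H10; 34K50;
49K45.}

\section{Introduction}

A mean-field equation describes one member of a large population whose dynamics
depend on the population average. A delay accounts for memory, and a recursive
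utility couples the equation to a backward one. Agram and R{\o}se \cite{AR}
study the control of such systems by a controller who observes a sub-filtration
$\{\G_t\}$. Their main result \cite[Lemma 4.5 and Theorem 4.6]{AR} is that, in
infinite horizon, the performance functional $J$ and the Hamiltonian $H$ are
related by
\begin{equation}\label{grad}
\frac{d}{d\eps}J(u+\eps\eta)\Big|_{\eps=0}=\E\int_0^\infty H_u(t)\eta(t)\,dt,
\end{equation}
so that a control $u$ is stationary exactly when $\E[H_u(t)\mid\G_t]=0$. All
our references to \cite{AR} are to the version of 16 December 2014.

The proof in \cite{AR} introduces derivative processes, studies their
convergence with Kunita's inequality, and differentiates $J$ in terms of them.
It then removes them again by It\^o's formula, stopping times and transversality
conditions. The sufficient principles need a second computation. The earlier
paper \cite{AO} and the recent paper \cite{DNY} have the same plan.

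We pair the adjoint processes with the actual difference of two states. This
expresses the increment of $J$ on $[0,T]$ as a linear term, a Taylor remainder
and a boundary term (Lemma \ref{lem:inc}). The remainder is $o(\eps)$ for a small
perturbation, which gives the necessary principle. It is nonpositive for a
concave problem, which gives the sufficient one. The tools are the It\^o isometry,
Fubini's theorem, dominated convergence and Lebesgue's differentiation theorem.
No stopping times, maximal inequalities or transversality hypotheses are needed.
A derivative process occurs only in Lemma \ref{lem:AR}, where one application of
Gronwall's inequality shows that the hypotheses of \cite{AR} imply ours.

We emphasize that \cite[Theorem 4.6]{AR} is false as printed, so we cannot prove
it verbatim. The proof of \cite[Lemma 4.4]{AR} exchanges $d/d\eps$ with the limit
$T\to\infty$, and Example \ref{ex:counter} shows that the hypotheses do not allow
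this. We add the tail condition \eqref{tail}, and prove that under those
hypotheses it is \emph{equivalent} to \eqref{grad}. No valid case of
\eqref{grad} is therefore lost. The condition is void when there is no running
payoff. Also, ``every $t$'' must be read as ``almost every $t$''
(Remark \ref{rem:ae}).

Increment formulas are not new. Their use for necessary conditions goes back to
Rozonoer \cite{Roz}; for stochastic versions in finite horizon see
\cite{MY,KSS,MMT}. Our formula is the equality behind sufficiency proofs in the
manner of Mangasarian \cite{Man}, the closest being \cite[Theorem 3.1]{AO} and
\cite[Theorem 2.5]{AR}. The last step of Theorem \ref{thm:nec} uses the test
controls of \cite[Theorem 4.1]{AO}. In deterministic control it is known that a
vanishing adjoint may be the wrong one \cite{Hal}, and that the gradients of
truncated payoffs may have the wrong limit \cite{Khl}. Our example realizes this
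within the hypotheses of \cite{AR}.

\section{Infinite horizon optimal control problem}

Let $(\Omega,\F,\{\F_t\}_{t\ge0},P)$ be a complete filtered probability space.
It carries an $\{\F_t\}$-Brownian motion $B$ and an independent compensated
$\{\F_t\}$-Poisson random measure $\tilde N$, with L\'evy measure $\nu$ on
$\R_0=\R\setminus\{0\}$. Fix $\delta>0$, an interval $U\subset\R$ and a vector
$\mu=(\mu_1,\dots,\mu_\ell)$ of finite Borel measures on $[-\delta,0]$. For a
control $u$ (written $\pi$ in \cite{AR}) the state equations are
\begin{align}
dX(t)&=b(t,\Theta(t))dt+\sigma(t,\Theta(t))dB(t)
 +\int_{\R_0}\gamma(t,\Theta(t),e)\tilde N(dt,de),\label{X}\\
dY(t)&=-g(t,\Theta(t))dt+Z(t)dB(t)+\int_{\R_0}K(t,e)\tilde N(dt,de),\label{Y}
\end{align}
for $t\geq0$, with $X=x_0$ prescribed on $[-\delta,0]$. Here
\begin{gather*}
\bX(t)=\int_{-\delta}^0X(t+s)\mu(ds),\\
\Theta(t)=\big(\bX(t),\E\bX(t),Y(t),\E Y(t),Z(t),K(t,\cdot),u(t)\big).
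\end{gather*}
The values of $\Theta$ are written
$\theta=(\mathbf x,\mathbf m,y,n,z,k,u)\in\R^{2\ell+3}\times L^2(\nu)\times U$,
and $b,\sigma,\gamma$ depend on $\theta$ only through $(\mathbf x,\mathbf m,u)$.
The coefficients may be random. Jump integrands are evaluated at left limits,
which does not affect integrals in $dt$. We put
\[
F=(b,\sigma,\gamma,g),\qquad S=(X,Y,Z,K,u),\qquad
\|\xi\|_I=\Big(\E\int_I|\xi(t)|^2dt\Big)^{1/2}.
\]
Functions of $e$ are regarded as elements of $L^2(\nu)$, and $\|\cdot\|_2$ is
the norm of $L^2(P)$.

\subsection{The optimization problem}

Given a running payoff $f$ and a function $h$, let
\[
J_T(u)=\E\Big[\int_0^Tf(t,\Theta(t))dt+h(Y(0))\Big],\qquad
J(u)=\lim_{T\to\infty}J_T(u).
\]
Let $\G_t\subset\F_t$ be a sub-filtration. We maximize $J$ over a given family
$\A$ of c\`adl\`ag, $U$-valued, $\G_t$-adapted controls. As in \cite{AR},
solvability is part of admissibility. Each $u\in\A$ comes with a solution of
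\eqref{X}--\eqref{Y} such that $\|S\|_{[0,\infty)}<\infty$, the terms of each
$J_T(u)$ are integrable, and the limit $J(u)$ exists and is finite.

\medskip\noindent\textbf{Assumption (I)}
For fixed $\theta$, the functions $F$ and $f$ are progressively measurable and
$\gamma$ is predictable. The maps $F(t,\cdot)$, $f(t,\cdot)$ and $h$ are $C^1$
(Fr\'echet), with derivatives bounded by a constant $D$ independent of
$(t,\omega)$.

\subsection{The Hamiltonian and the adjoint equations}

From now on $u\in\A$ is fixed. For a process $\Lambda=(p,q,r,\lambda)$ define
\[
H(t,\theta)=f(t,\theta)+\langle\Lambda(t),F(t,\theta)\rangle
=f+pb+q\sigma+\int_{\R_0}r\gamma\,d\nu+\lambda g .
\]
We write $\nabla H(t)$, $H_u(t)$, $\nabla_kH(t)$, etc.\ for its derivatives in
$\theta$ at $\Theta(t)$, and put
\[
A(t)=\nabla_{\mathbf x}H(t)+\E\nabla_{\mathbf m}H(t),\qquad
\Upsilon(t)=\int_{-\delta}^0A(t-s)\cdot\mu(ds).
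\]
The adjoint equations are
\begin{align}
dp(t)&=-\E[\Upsilon(t)\mid\F_t]dt+q(t)dB(t)+\int_{\R_0}r(t,e)\tilde N(dt,de),
\label{p}\\
d\lambda(t)&=\big(H_y(t)+\E H_n(t)\big)dt+H_z(t)dB(t)
+\int_{\R_0}\nabla_kH(t)(e)\tilde N(dt,de),\label{lam}
\end{align}
with $\lambda(0)=h'(Y(0))$.

\medskip\noindent\textbf{Assumption (II)}
These equations have an adapted solution with $\|\Lambda\|_{[0,\infty)}<\infty$.

\subsection{Short hand notation}

For a second control $v\in\A$, the symbol $\Delta$ means the value under $v$
minus the value under $u$. Thus $\Delta u=v-u$, and $\Delta S=0$ at negative
times. The adjoint $\Lambda$ is always that of $u$, so
$\Delta H=\Delta f+\langle\Lambda,\Delta F\rangle$. Constants $C$ do not depend
on $v$ or on time. Assumption (I) and the inequalities of Minkowski and Jensen
give
\begin{gather}
\|\Delta\Theta\|_{[t,t']}+\|\Delta F\|_{[t,t']}\le C\|\Delta S\|_{[t-\delta,t']},
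\label{lip}\\
|\nabla H(t,\theta)|\le D(1+|\Lambda(t)|).\label{dom}
\end{gather}

If $d\xi=\beta\,dt+\varsigma\,dB+\int\kappa\,d\tilde N$, we write
$\dot\xi=(\beta,\varsigma,\kappa)$. Suppose that $\xi$ and $\dot\xi$ have finite
norms on bounded intervals. By the It\^o isometry,
\begin{equation}\label{iso}
\|\xi(t')-\xi(t)\|_2^2\le2(1+t'-t)\|\dot\xi\|^2_{[t,t']},\qquad t\le t'.
\end{equation}
Taking $t=T$ and averaging over $t'\in[T,T+1]$, we get
\begin{equation}\label{point}
\|\xi(T)\|_2\le\|\xi\|_{[T,T+1]}+2\|\dot\xi\|_{[T,T+1]}.
\end{equation}
Two such processes satisfy the product rule
\begin{equation}\label{prod}
\E\big[\xi_1\xi_2\big]_0^T=\E\int_0^T\big(\xi_1\beta_2+\xi_2\beta_1
+\varsigma_1\varsigma_2+\langle\kappa_1,\kappa_2\rangle\big)dt .
\end{equation}
To see this, write $\xi_i=V_i+M_i$ with $V_i=\xi_i(0)+\int\beta_i\,dt$. Use
calculus for $V_1V_2$, the isometry for $M_1M_2$, and
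$\E[V_i(T)M_j(T)]=\int_0^T\E[\beta_i(t)M_j(t)]dt$ for the mixed terms.

\section{A necessary maximum principle}

We first compute the increment of $J_T$ exactly, and then estimate its terms for
$v=u+\eps\eta$. In that case we write $\Delta_\eps$ for $\Delta$.

\medskip\noindent\textbf{Assumptions (III)}
\begin{description}
\item[i)] If $\eta\in\A$ is bounded, then $u+\eps\eta\in\A$ for all small
$|\eps|$.
\item[ii)] If $0<t_0<t_1$ and $\alpha$ is bounded and $\G_{t_0}$-measurable, then
$\alpha1_{[t_0,t_1)}\in\A$.
\item[iii)] \textit{Stability:} for each bounded $\eta\in\A$, the number
\[
\rho(T)=\limsup_{\eps\to0}|\eps|^{-1}\|\Delta_\eps S\|_{[T-\delta,T+1]}
\]
is finite for every $T\ge0$ and tends to $0$ as $T\to\infty$.
\end{description}
We shall see in Corollary \ref{cor:AR} that (I)--(III) all follow from the
hypotheses of \cite{AR}. The one new condition is the \emph{tail condition} for
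the direction $\eta$,
\begin{equation}\label{tail}
\lim_{T\to\infty}\limsup_{\eps\to0}
\Big|\frac1\eps\,\E\int_T^\infty\Delta_\eps f(t)\,dt\Big|=0.\tag{T}
\end{equation}
Integrals up to $\infty$, here and in \eqref{grad}, are limits of the expected
integrals over bounded intervals.

\subsection{The increment formula}

\begin{lemma}\label{lem:inc}
Assume (I) and (II). For all $v\in\A$ and $T>0$,
\begin{equation}\label{inc}
J_T(v)-J_T(u)=\E\int_0^TH_u(t)\Delta u(t)\,dt+R(T)-\Gamma(T),
\end{equation}
where
\begin{align*}
R(T)&=\E\Big[\int_0^T\big(\Delta H-\nabla H\cdot\Delta\Theta\big)dt
+\Delta h-h'(Y(0))\Delta Y(0)\Big],\\
\Gamma(T)&=\E\Big[p(T)\Delta X(T)-\lambda(T)\Delta Y(T)
+\int_{-\delta}^0\int_T^{T-s}\Delta X(t+s)A(t)\,dt\cdot\mu(ds)\Big].
\end{align*}
Moreover,
\begin{equation}\label{bdry}
|\Gamma(T)|\le C\|\Delta S\|_{[T-\delta,T+1]}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{lip} and \eqref{dom} we may apply \eqref{prod} to $p\Delta X$ and to
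$\lambda\Delta Y$. Since $\Delta X$ is adapted, the conditional expectation in
\eqref{p} can be dropped. Subtracting,
\begin{multline}\label{dual}
\E\big[p(T)\Delta X(T)-\lambda(T)\Delta Y(T)+h'(Y(0))\Delta Y(0)\big]
=\E\int_0^T\Big(\langle\Lambda,\Delta F\rangle-\Upsilon\Delta X\\
-(H_y+\E H_n)\Delta Y-H_z\Delta Z-\langle\nabla_kH,\Delta K\rangle\Big)dt .
\end{multline}
As $\Delta X=0$ on $[-\delta,0]$, a shift of the time variable gives
\[
\int_0^T\Upsilon\Delta X\,dt=\int_0^TA\cdot\Delta\bX\,dt
+\int_{-\delta}^0\int_T^{T-s}\Delta X(t+s)A(t)\,dt\cdot\mu(ds).
\]
Also $\E[\xi_1\,\E\xi_2]=\E[\xi_2\,\E\xi_1]$, so
\[
\E\big[A\cdot\Delta\bX+(H_y+\E H_n)\Delta Y+H_z\Delta Z
+\langle\nabla_kH,\Delta K\rangle\big]
=\E\big[\nabla H\cdot\Delta\Theta-H_u\Delta u\big].
\]
Inserting these two identities and
$\langle\Lambda,\Delta F\rangle=\Delta H-\Delta f$ in \eqref{dual} gives
\eqref{inc}.

By \eqref{dom}, (II) and \eqref{point}, the norms $\|A\|_{[T,T+\delta]}$,
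$\|p(T)\|_2$ and $\|\lambda(T)\|_2$ are bounded in $T$. By \eqref{lip} and
\eqref{point},
\begin{equation}\label{end}
\|\Delta X(T)\|_2+\|\Delta Y(T)\|_2\le C\|\Delta S\|_{[T-\delta,T+1]},
\qquad T\ge0.
\end{equation}
The last term of $\Gamma(T)$ involves $\Delta X$ only on $[T-\delta,T]$. So
\eqref{bdry} follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Differentiability of the performance functional}

\begin{lemma}\label{lem:grad}
Assume (I)--(III), and let $\eta\in\A$ be bounded. The two sides of \eqref{grad}
exist, are finite and are equal if and only if \eqref{tail} holds.
\end{lemma}

\begin{proof}
Fix $T$. Taylor's formula and the Cauchy--Schwarz inequality give
\begin{multline}\label{rem}
|R_\eps(T)|\le\|\Delta_\eps\Theta\|_{[0,T]}\int_0^1
\|\nabla H(\cdot,\Theta+\tau\Delta_\eps\Theta)-\nabla H(\cdot,\Theta)\|_{[0,T]}
\,d\tau\\
+\|\Delta_\eps Y(0)\|_2\int_0^1
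\|h'(Y(0)+\tau\Delta_\eps Y(0))-h'(Y(0))\|_2\,d\tau .
\end{multline}
The factors in front of the integrals are $O(\eps)$, by stability, \eqref{lip}
and \eqref{end}. Hence every sequence $\eps\to0$ has a subsequence along which
$\Delta_\eps\Theta\to0$ a.e.\ on $\Omega\times[0,T]$ and
$\Delta_\eps Y(0)\to0$ a.s. By \eqref{dom} and dominated convergence both
integrals tend to $0$. Thus $R_\eps(T)=o(\eps)$.

Put $Q_\eps=(J(u+\eps\eta)-J(u))/\eps$ and $I(T)=\E\int_0^TH_u\eta\,dt$. By
\eqref{inc},
\begin{equation}\label{QI}
Q_\eps-I(T)=\frac1\eps\,\E\int_T^\infty\Delta_\eps f\,dt
+\frac{R_\eps(T)-\Gamma_\eps(T)}{\eps}.
\end{equation}
As $\eps\to0$, the upper limit of the modulus of the last fraction is at most
$C\rho(T)$, by \eqref{bdry}. Since $\rho(T)\to0$, condition \eqref{tail} is
equivalent to
\[
\lim_{T\to\infty}\limsup_{\eps\to0}|Q_\eps-I(T)|=0 .
\]
By Cauchy's criterion, this says that $Q_\eps$ and $I(T)$ converge to the same
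finite number.
\end{proof}

\begin{theorem}[Necessary maximum principle]\label{thm:nec}
Assume (I)--(III) and consider the statements:
\begin{description}
\item[$(i)$] For every bounded $\eta\in\A$,
\[
0=\frac{d}{d\eps}J(u+\eps\eta)\Big|_{\eps=0}=\E\int_0^\infty H_u(t)\eta(t)\,dt .
\]
\item[$(ii)$] For a.e.\ $t\geq 0$, $\ \E[H_u(t)\mid\G_t]=0$ a.s.
\end{description}
If \eqref{tail} holds for every bounded $\eta\in\A$, then $(i)$ and $(ii)$ are
equivalent, and both hold when $u$ is optimal. Conversely, $(i)$ by itself
implies $(ii)$ and implies \eqref{tail} for every bounded $\eta\in\A$.
\end{theorem}

\begin{proof}
Assume $(i)$. Lemma \ref{lem:grad} gives \eqref{tail}. The choice
$\eta=\alpha1_{[t_0,t_1)}$ gives $\E[\alpha\int_{t_0}^{t_1}H_u\,dt]=0$. By
\eqref{dom}, $t\mapsto H_u(t)$ is a locally integrable function with values in
$L^1(P)$. Lebesgue's differentiation theorem for such functions shows that, for
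a.e.\ $t_0$,
\[
\frac1{t_1-t_0}\int_{t_0}^{t_1}H_u(t)\,dt\longrightarrow H_u(t_0)
\quad\text{in }L^1(P)\text{ as }t_1\downarrow t_0 .
\]
For these $t_0$ we get $\E[\alpha H_u(t_0)]=0$ for all bounded
$\G_{t_0}$-measurable $\alpha$, which is $(ii)$.

Now assume \eqref{tail} for every bounded $\eta$, so that \eqref{grad} holds.
Under $(ii)$ its right side vanishes, because $\eta$ is $\G_t$-adapted. If $u$ is
optimal, its left side vanishes. In both cases $(i)$ follows.
\end{proof}

\begin{remark}\label{rem:ae}
In \cite{AR}, $(ii)$ is stated for every $t$. This needs regularity in time,
since adding $u1_{\{t=1\}}$ to $f$ changes $H_u(1)$ and leaves $J$ and $\Lambda$
unchanged. The proof gives $(ii)$ at every $t>0$ at which $H_u$ is right
continuous in $L^1(P)$.
\end{remark}

\subsection{The hypotheses of Agram and R{\o}se}

In place of stability, \cite[Section 4.1]{AR} has hypotheses on derivative
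processes, of which we use the following part. Put $F_0=(b,\sigma,\gamma)$. For
each bounded $\eta\in\A$:
\begin{description}
\item[a)] The linear equation $\dot{\mathcal X}=\nabla F_0(t,\Theta)\vartheta$,
with $\mathcal X=0$ on $[-\delta,0]$, has a solution with
$\|\mathcal X\|_{[0,\infty)}<\infty$. Here
$\vartheta=(\mathbb X,\E\mathbb X,0,0,0,0,\eta)$ and
$\mathbb X(t)=\int_{-\delta}^0\mathcal X(t+s)\mu(ds)$.
\item[b)] The quotient $\eps^{-1}\Delta_\eps(Y,Z,K)$ converges in every norm
$\|\cdot\|_{[0,T]}$ to a process $(\mathcal Y,\mathcal Z,\mathcal K)$ of finite
norm on $[0,\infty)$.
\end{description}

\begin{lemma}\label{lem:AR}
Under (I) and (III) i), conditions a) and b) imply (III) iii).
\end{lemma}

\begin{proof}
Fix $T$ and let $W=\Delta_\eps X-\eps\mathcal X$. Then
\begin{gather*}
\dot W=\big[F_0(t,\Theta+\Delta_\eps\Theta)-F_0(t,\Theta+\eps\vartheta)\big]
+\varrho_\eps,\\
\varrho_\eps=F_0(t,\Theta+\eps\vartheta)-F_0(t,\Theta)
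-\eps\nabla F_0(t,\Theta)\vartheta .
\end{gather*}
We have $|\varrho_\eps/\eps|\le2D|\vartheta|$ and $\varrho_\eps/\eps\to0$
pointwise, so $\|\varrho_\eps\|_{[0,T]}=o(\eps)$. The two controls in the bracket
coincide, so as in \eqref{lip} its norm on $[0,t]$ is at most $C\|W\|_{[0,t]}$.
By \eqref{iso},
\[
\|W(t)\|_2^2\le C(1+T)\Big(\int_0^t\|W(s)\|_2^2\,ds
+\|\varrho_\eps\|^2_{[0,T]}\Big),\qquad t\le T.
\]
Gronwall's inequality gives $\|W\|_{[0,T]}=o(\eps)$. Together with b), this shows
that $\rho(T)=\|(\mathcal X,\mathcal Y,\mathcal Z,\mathcal K,\eta)\|_{[T-\delta,T+1]}$,
which is finite and tends to $0$.
\end{proof}

\begin{corollary}\label{cor:AR}
Lemma \ref{lem:grad} and Theorem \ref{thm:nec} hold under the hypotheses of
\cite[Theorem 4.6]{AR}.
\end{corollary}

\begin{proof}
Assumption (I) is contained in Assumptions (III)--(V) of \cite{AR}. There
$\nabla\gamma$ is continuous for each $e$ and dominated by a function in
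$L^2(\nu)$, which makes $\gamma$ a $C^1$ map into $L^2(\nu)$ with bounded
derivative. The square integrability of $S$ and $\Lambda$ follows from
admissibility and from conditions (30) and (36) of \cite{AR}. Our (III) i) and ii)
are their (V) iii), and Lemma \ref{lem:AR} gives (III) iii).
\end{proof}

The exponential weights, the Lipschitz continuity of the derivatives, the bound
on $K$ and the transversality conditions of \cite{AR} have not been used.

\section{Sufficient maximum principles}

For $w\in U$, let $H(t;w)$ be $H(t,\Theta(t))$ with the control coordinate
replaced by $w$. The conditional maximum condition is that, for a.e.\ $t$ and
every $w\in U$,
\begin{equation}\label{max}
\E\big[H(t;w)-H(t;u(t))\mid\G_t\big]\le0\quad\text{a.s.}
\end{equation}

\subsection{Infinite horizon}

The next result is \cite[Theorem 4.7]{AR} without its transversality conditions.
Concavity is missing from the statement there, but it is assumed in the proofs to
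which that theorem refers.

\begin{theorem}[Sufficient maximum principle]\label{thm:suf}
Assume (I), (II) and \eqref{max}. If $h$ and $H(t,\cdot)$ are concave, a.s.\ for
a.e.\ $t$, then $u$ is optimal.
\end{theorem}

\begin{proof}
Let $v\in\A$. In \eqref{inc} we have $R(T)\le0$ by concavity, and
$\Gamma(T)\to0$ by \eqref{bdry}. So it is enough to check that
$\E[H_u(t)\Delta u(t)]\le0$ for a.e.\ $t$.

Fix $w\in U$. On $\{u(t)<w\}$, let $w_j$ be the smallest point of
$w-2^{-j}\mathbb Z$ above $u(t)$. It lies in $U$, is $\G_t$-measurable and takes
countably many values. By \eqref{max}, the slopes
$(H(t;w_j)-H(t;u(t)))/(w_j-u(t))$ have nonpositive conditional expectation. They
increase to $H_u(t)$, so $\E[H_u(t)\mid\G_t]\le0$ on $\{u(t)<w\}$. In the same way
$\E[H_u(t)\mid\G_t]\ge0$ on $\{u(t)>w\}$. Letting $w$ run through the rationals in
$U$, we get $\E[H_u(t)\mid\G_t]\Delta u(t)\le0$.
\end{proof}

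\subsection{Finite horizon}

In \cite[Section 2]{AR} the equations run on $[0,T]$, with $Y(T)=aX(T)$ for a
constant $a$, and $F$ contains no means. The running payoff depends on the single
mean $m=\E\Phi(X(t))$, so now $\Theta=(\bX,\E\Phi(X),Y,Z,K,u)$, and
\[
J(u)=J_T(u)+\E\big[h_2\big(X(T),\E\psi(X(T))\big)\big]
\]
for a function $h_2(x,n)$. Put $\nabla H(t)=0$ for $t>T$. We use
\eqref{p}--\eqref{lam} with $H_n=0$ and
\begin{align*}
\Upsilon(t)&=\int_{-\delta}^0\nabla_{\mathbf x}H(t-s)\cdot\mu(ds)
+\E[H_m(t)]\,\Phi'(X(t)),\\
p(T)&=a\lambda(T)+\partial_xh_2+\E[\partial_nh_2]\,\psi'(X(T)),
\end{align*}
where $\nabla h_2$ is evaluated at the terminal state of $u$. Bounded derivatives
are not needed here, and we replace (I) and (II) by the following.

\medskip\noindent\textbf{Assumption (IV)}
The functions $H(t,\cdot),h,h_2,\Phi,\psi$ are $C^1$. For each admissible
control, the terms of $J$ are integrable, and $\Theta$ and $F(\cdot,\Theta)$ have
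finite norms on $[0,T]$. For the control $u$, the processes $\Lambda$, $\nabla H$
and $\Upsilon$ have finite norms on $[0,T]$, $\nabla h_2\in L^2(P)$, and the
differences in \eqref{max} are integrable.

\begin{theorem}\label{thm:fin}
Assume (IV) and \eqref{max}. Suppose that $H(t,\cdot)$, $h$, $h_2$,
$\E[H_m(t)]\Phi(\cdot)$ and $\E[\partial_nh_2]\psi(\cdot)$ are concave, a.s.\ for
a.e.\ $t$. Then $u$ is optimal.
\end{theorem}

\begin{proof}
The computation leading to \eqref{inc} applies with two changes. The delay term
of $\Gamma(T)$ vanishes, so $\Gamma(T)=\E[(p(T)-a\lambda(T))\Delta X(T)]$. The
mean $m$ leaves on the right of \eqref{inc} the extra term
\[
\E\int_0^T\E[H_m]\big(\Delta\Phi-\Phi'(X)\Delta X\big)dt\le0 .
\]
As in Theorem \ref{thm:suf}, we obtain $J_T(v)-J_T(u)\le-\Gamma(T)$. Finally, by
concavity,
\[
\E\Delta h_2\le\E\big[\partial_xh_2\,\Delta X(T)
+\E[\partial_nh_2]\,\Delta\psi\big]\le\Gamma(T).\qedhere
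\]
\end{proof}

This differs from \cite[Theorem 2.5]{AR} in three ways. The integrability is
stated, the terminal condition has an expectation around $\partial_nh_2$, and
there are concavity conditions involving $\Phi$ and $\psi$. The proof in \cite{AR}
uses inequalities of the last kind without listing them as hypotheses. They are
automatic when $\Phi$ and $\psi$ are affine.

\section{Examples for the tail condition}

\begin{example}[Recursive utility]
If $f=0$, as when one maximizes $\E Y(0)$, then \eqref{tail} is trivial. The
equivalence of $(i)$ and $(ii)$ then holds under (I)--(III), and so under the
hypotheses of \cite{AR}, with nothing added.
\end{example}

\begin{example}[Stability on the whole half-line]
Assume (I)--(III). Suppose that $\nabla f$ is uniformly Lipschitz in $\theta$ and
that $\|\Delta_\eps S\|_{[0,\infty)}=O(\eps)$. Then \eqref{tail} holds. Indeed,
$f$ contributes $O(\eps^2)$ to $R_\eps(T)$, uniformly in $T$. For the rest of $H$
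the estimate \eqref{rem} works on $[0,\infty)$, with dominating function
$2D|\Lambda|$. So $\sup_T|R_\eps(T)|=o(\eps)$. Letting first $T\to\infty$ and then
$\eps\to0$ in \eqref{QI} shows that $I(T)$ and $Q_\eps$ have a common finite limit,
and Lemma \ref{lem:grad} applies.
\end{example}

\begin{example}[The tail condition cannot be omitted]\label{ex:counter}
Let $U=\R$, $\bX=X$, $x_0=0$ and $\sigma=\gamma=g=h=0$, so that $Y=Z=K=0$. Let
$\G_t=\F_0$ be trivial, and let $\A$ consist of all deterministic c\`adl\`ag
functions in $L^2[0,\infty)$. For $c\in\{0,1\}$ put
\[
\begin{array}{lll}
b=\sin u, & f=c\sin u, & \text{for }t<1,\\[3pt]
b=-\dfrac{2x}{3t}+t^{-4/3}\sin^2(t^{2/3}x),\quad & f=\cos x-1,\quad
& \text{for }t\ge1.
\end{array}
\]
The first and second derivatives of $b$ and $f$ in $(x,u)$ are bounded.

For a control $v$, let $\xi=X(1)=\int_0^1\sin v(t)\,dt\in[-1,1]$. For $t\ge1$, the
function $\varphi=t^{2/3}X$ solves
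\[
\varphi'=t^{-2/3}\sin^2\varphi,\qquad\varphi(1)=\xi .
\]
Hence $|\varphi|<\pi$, so $X\in L^2[0,\infty)$ and $J(v)$ is finite. If $\xi>0$,
then $0<\varphi<\pi$ and $\cot\varphi(t)=\cot\xi-3(t^{1/3}-1)$. Since
$1+\frac13\cot\xi\le\frac4{3\xi}$, we have $\varphi\ge\pi/2$ for
$t\ge t_*:=(4/(3\xi))^3$. Using $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$, we find
\[
\int_1^\infty(1-\cos X)\,dt\ge\frac12\int_{t_*}^\infty t^{-4/3}dt
=\frac{9\xi}8\ge\xi .
\]
Therefore, for every $v$,
\begin{equation}\label{Jbound}
J(v)\le c\,\xi-\max(\xi,0)\le0=J(0).
\end{equation}

So $u=0$ is optimal. Its state is $X=0$, and $\Lambda=0$ solves the adjoint
equations. The derivative processes are $\mathcal Y=\mathcal Z=\mathcal K=0$ and
$\mathcal X$, which is bounded on $[0,1]$ and equals $t^{-2/3}\int_0^1\eta\,ds$
for $t\ge1$. Thus $\mathcal X\in L^2[0,\infty)$, and the decay and transversality
conditions of \cite{AR} are trivial. All the hypotheses of
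\cite[Theorem 4.6]{AR} hold, and $H_u=c\,1_{[0,1)}$.

For $c=0$, statement $(ii)$ is true. But \eqref{Jbound} gives
$J(\eps1_{[0,1)})\le-\sin\eps$ for $0<\eps<1$, so $(i)$ is false. For $c=1$, the
optimal control violates $(ii)$ on all of $[0,1)$. In both cases a perturbation of
size $\eps$ produces a loss of order $\eps$ at times of order $\eps^{-3}$, which
no fixed horizon detects.
\end{example}

\end{document}
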